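\documentclass[onecolumn,amsmath,amssymb,aps,prd]{revtex4-1}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Resetting Dyson Brownian motion from its symmetric moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we give a short proof of the formula of Biroli, Majumdar and Schehr for the stationary state of $N$ Dyson Brownian particles that are reset together to the origin at a rate $r>0$. The proof holds for every $N$, every Dyson index $\beta>0$ and every trap stiffness $\mu\ge0$. One integration by parts shows that a dilated Gaussian $\beta$-ensemble obeys the same moment equations as the reset-free process, and an induction on the degree identifies the two laws. No Fokker-Planck equation, heat kernel, matrix model or ergodic theorem is used. The same induction covers the colliding regime $\beta<1$ and the limit in which the resetting configuration shrinks to the origin. We then recover the gap distribution for $N=2$ and, from the classical bulk and edge limits of the Gaussian ensemble, the large $N$ limits of the density, the maximum and the full counting statistics.
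\end{abstract}

\maketitle

\section{Introduction}

The Gaussian $\beta$-ensemble is a basic model of strongly correlated variables in random matrix theory. It is the random vector $\Lambda\in\R^N$ with density $w/Z_N$, where
\begin{equation}\label{w}
w(x)=e^{-\beta|x|^2/2}\prod_{i<j}|x_i-x_j|^\beta\;,\qquad Z_N=\int_{\R^N}w(x)\,\dd x\;.
\end{equation}
Dyson associated with it a diffusion of $N$ repelling particles, now called Dyson Brownian motion ($\beta$-DBM) \cite{Dyson}. For $\beta=1,2,4$ the particles are the eigenvalues of a matrix with Gaussian entries. In these three cases it is immediate that a gas released from the origin is, at each time, a dilated copy of $\Lambda$.

Stochastic resetting \cite{EM} is a second source of correlations, since even independent particles become correlated when they are reset together \cite{BLMS}. Biroli, Majumdar and Schehr \cite{BMS} combined the two mechanisms in the resetting Dyson Brownian motion ($\beta$-RDBM). Their main result is that, for all $\beta>0$, its nonequilibrium stationary state (NESS) is an explicit mixture of dilations of $\Lambda$. From this they computed the density, the extreme value statistics (EVS), the two-particle gap and the full counting statistics (FCS). Akemann, Majumdar and P\"a\ss ler \cite{AMP} later built a tridiagonal matrix process with the same stationary eigenvalue law, relying on \cite{BMS} for the law of the particle system.

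The difficulty is to find the reset-free propagator from the origin for general $\beta$. We know of three earlier routes.
\begin{itemize}
\item In \cite{BMS}, the candidate density is substituted into the Fokker-Planck equation. One differentiates it twice, cancels the singular terms and evaluates a sum over pairs. This shows that the candidate is a solution. Identifying it with the law of the process also requires uniqueness for a singular equation started at its most singular point.
\item The formula is a special case of the transition kernel from an arbitrary point, which is constructed with generalized Hermite polynomials or Dunkl operators \cite{BF,Rosler,RV}.
\item A change of space and time relates the free and the trapped gas (see, e.g., \cite[Sec.~6]{VW}). It reduces the formula to the theorem that the trapped singular diffusion relaxes to its Gibbs measure, which must then be proved.
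\end{itemize}

Here we let the generator act on symmetric polynomials. On these it has no singularity, and its equations are triangular in the degree. Checking the candidate then takes one line, and uniqueness is that of a scalar linear differential equation. The only fact about the $\beta$-DBM that we import is that it is well defined.

The ingredients are classical. The action of the generator on polynomials underlies \cite{BF,Rosler}, and our integration by parts is a Schwinger-Dyson identity. The closest work is that of Lupu \cite{Lupu}, who combines such identities with It\^o's formula to compute multi-time symmetric moments of the $\beta$-DBM. He takes the one-time law as known, whereas we derive it. Ramanan and Shkolnikov \cite{RS} used moment equations for Jack polynomials to prove intertwining relations. Closed moment equations are also the basis of the theory of polynomial processes \cite{CKT}, recently extended to resetting \cite{AKP}. Our contribution is the short route from these ingredients to the theorem of \cite{BMS}. The formulas themselves are not new.

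Section~\ref{sec:model} defines the model and states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:conclusion} concludes. Two routine integrability checks are written out in Appendix~\ref{app}.

\section{The model and the main results}\label{sec:model}

\subsection{The model}

Throughout, $N\ge1$, $\beta>0$, $D>0$, $r>0$ and $\mu\ge0$.

\medskip
\noindent{\bf The gas without resetting.} The $\beta$-DBM started from $a=(a_1\le\dots\le a_N)$ is the solution $Y^a$ of
\begin{equation}\label{sde}
\dd Y_i=\Big(-\mu Y_i+D\sum_{j\ne i}\frac1{Y_i-Y_j}\Big)\dd t+\sqrt{\frac{2D}{\beta}}\;\dd W_i\;,\qquad Y(0)=a\;,
\end{equation}
where the $W_i$ are independent standard Brownian motions. C\'epa and L\'epingle \cite{CL} proved that, for every $\beta>0$ and every such $a$, including $a=0$, there is a unique continuous strong solution with $Y_1\le\dots\le Y_N$. It is defined for all times, and the integrals $\int_0^t|Y_i-Y_j|^{-1}\dd s$ are almost surely finite. The width of the gas will be
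\begin{equation}\label{sigma}
\sigma(t)=\sqrt{\frac D\mu\,(1-e^{-2\mu t})}\;,\qquad\text{which satisfies}\qquad \sigma\dot\sigma=D-\mu\sigma^2\;.
\end{equation}
For $\mu=0$ we set $\sigma(t)=\sqrt{2Dt}$.

\medskip
\noindent{\bf The gas with resetting.} The $\beta$-RDBM $X^a$ starts from $a$, follows Eq.~\eqref{sde}, and returns to $a$ at the times of an independent Poisson process of rate $r$. Ref.~\cite{BMS} takes $a_i=\epsilon(-1+2i/N)$ and lets $\epsilon\to0$. We treat both $a=0$ and any limit $a\to0$.

When we speak of the joint law of the particles, we assign their labels uniformly at random. Joint laws are thus symmetric measures on $\R^N$, as in \cite{BMS}. We write $\tau$ for an exponential time of rate $r$, independent of everything else.

\subsection{Main results}

\noindent{\bf Theorem 1 (joint distribution).} {\it Let $N\ge1$, $\beta,D,r>0$ and $\mu\ge0$.
\begin{itemize}
\item[(i)] For every $t>0$, $Y^0(t)$ has the law of $\sigma(t)\Lambda$, and $Y^a(t)$ converges to this law as $a\to0$.
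\item[(ii)] For every $a$, the law of $X^a(t)$ is within $e^{-rt}$ in total variation of a stationary law $P^a$, and $P^a\to P^0$ weakly as $a\to0$. The NESS $P^0$ is the law of $\sigma(\tau)\Lambda$. Its density is therefore
\begin{equation}\label{ness}
\frac r{Z_N}\int_0^\infty\frac{e^{-rt}\,\dd t}{\sigma(t)^{N+\beta N(N-1)/2}}\;\exp\Big(-\frac{\beta|x|^2}{2\sigma(t)^2}\Big)\prod_{i<j}|x_i-x_j|^\beta\;.
\end{equation}
\end{itemize}}

To describe the observables, write $\sigma(\tau)=\xi\sqrt B$, with a length $\xi$ and a dimensionless variable $B$. We take $B=1-e^{-2\mu\tau}$ if $\mu>0$ and $B=r\tau$ if $\mu=0$. With $T(b)={\rm Prob.}[B>b]$, this gives
\begin{equation}\label{T}
\begin{aligned}
&\xi=\sqrt{D/\mu}\;,&&T(b)=(1-b)_+^{\alpha}\;,\quad \alpha=r/(2\mu)\;,&&\text{for }\mu>0\;,\\
&\xi=\sqrt{2D/r}\;,&&T(b)=e^{-b}\;,&&\text{for }\mu=0\;.
\end{aligned}
\end{equation}
The following four statements hold under $P^0$, with $\beta,D,r,\mu$ fixed. In the notation of \cite{BMS}, $\alpha=1/(2\gamma)$, and the variables used there for $\mu=0$ are $y=z/\sqrt2$ and $\tilde r=2\ell^2$.

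\medskip
\noindent{\bf Average density.} As $N\to\infty$, the normalized average density of the points $z_i=x_i/(\xi\sqrt N)$ converges in $L^1$. For $\mu>0$ the limit is supported on $|z|\le\sqrt2$ and equals
\begin{equation}\label{f}
f(z)=\frac{\Gamma(\alpha+1)}{\sqrt{2\pi}\,\Gamma(\alpha+\frac32)}\Big(1-\frac{z^2}2\Big)^{\alpha+\frac12}\,{}_2F_1\Big(1,\alpha;\alpha+\frac32;1-\frac{z^2}2\Big)\;.
\end{equation}
For $\mu=0$ it is $f(z)=\sqrt{2/\pi}\,e^{-z^2/2}-|z|\,{\rm erfc}(|z|/\sqrt2)$ on $\R$.

\medskip
\noindent{\bf Extreme value statistics.} As $N\to\infty$, the density of $\max_iz_i$ converges in $L^1$ to
\begin{equation}\label{g}
g(z)=\begin{cases}\alpha z\,(1-z^2/2)^{\alpha-1}\quad\text{on }(0,\sqrt2)\;,&\mu>0\;,\\[2pt]
z\,e^{-z^2/2}\quad\text{on }(0,\infty)\;,&\mu=0\;.\end{cases}
\end{equation}

\medskip
\noindent{\bf Gap statistics.} For $N=2$, put $\nu=(\beta+1)/2$. The density of $u=\sqrt\beta\,|x_1-x_2|/\xi$ is
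\begin{equation}\label{h}
h(u)=\frac1{\Gamma(\nu)}\times\begin{cases}\Gamma(\alpha+1)\,(u/2)^\beta\,e^{-u^2/4}\,U(\alpha,\nu,u^2/4)\;,&\mu>0\;,\\[2pt]
2\,(u/2)^\nu K_{\nu-1}(u)\;,&\mu=0\;,\end{cases}
\end{equation}
where $U$ is Tricomi's function and $K_{\nu-1}$ is the modified Bessel function. Ref.~\cite{BMS} observes numerically that this law, after rescaling, also approximates the gaps at large $N$. We make no claim about that approximation.

\medskip
\noindent{\bf Full counting statistics.} Let $N_L$ be the number of particles in $[-L,L]$, where $L=\ell\xi\sqrt N$ and $\ell>0$ is fixed. Define
\[
G(v)=\frac1\pi\Big(v\sqrt{2-v^2}+2\arcsin\frac v{\sqrt2}\Big)\quad\text{for }0\le v\le\sqrt2\;,\qquad G(v)=1\quad\text{for }v>\sqrt2\;.
\]
As $N\to\infty$, $N_L/N$ converges in law, and with all its moments, to $G(\ell/\sqrt B)$. In particular ${\rm Var}(N_L)/N^2\to{\rm Var}\,G(\ell/\sqrt B)$. The limit law has an atom of mass $1-T(\ell^2/2)$ at $1$ and, for $0<\kappa<1$, the density
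\begin{equation}\label{q}
q(\kappa)=-\frac{\pi\ell^2\,T'(\ell^2/v_\star^2)}{v_\star^3\sqrt{2-v_\star^2}}\;,\qquad\text{where }G(v_\star)=\kappa\;.
\end{equation}
For $\mu>0$ this density vanishes below $\kappa_{\min}=G(\ell)$.

\section{Derivation of the results}\label{sec:proofs}

\subsection{Joint distribution}

Let $H_k$ be the space of symmetric polynomials on $\R^N$ that are homogeneous of degree $k$, with $H_k=\{0\}$ for $k<0$. Define
\begin{equation}\label{L}
\cL p=\frac1\beta\sum_i\partial_i^2p+\sum_{i<j}\frac{\partial_ip-\partial_jp}{x_i-x_j}\;.
\end{equation}
If $p\in H_k$, then $\partial_ip-\partial_jp$ vanishes on $x_i=x_j$ and is therefore divisible by $x_i-x_j$. Since $\cL$ commutes with permutations, $\cL p\in H_{k-2}$. We also have Euler's identity $x\cdot\nabla p=kp$.

\medskip
\noindent{\bf The moment equations.} The generator of Eq.~\eqref{sde} is $D\cL-\mu\,x\cdot\nabla$. For $p\in H_k$, It\^o's formula thus gives
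\begin{equation}\label{dyn}
\frac{\dd}{\dd t}\,\E\,p(Y^a)=D\,\E\,(\cL p)(Y^a)-k\mu\,\E\,p(Y^a)\;.
\end{equation}
On the other hand, $\partial_i\ln w=\beta\big(-x_i+\sum_{j\ne i}(x_i-x_j)^{-1}\big)$, so that $\nabla\cdot(w\nabla p)=\beta w\,(\cL p-kp)$. Integrating over $\R^N$, we get
\begin{equation}\label{stat}
\E\,(\cL p)(\Lambda)=k\,\E\,p(\Lambda)\;.
\end{equation}
The integrability needed for these two identities is checked in Appendix~\ref{app}. Now $\E\,p(\sigma\Lambda)=\sigma^k\,\E\,p(\Lambda)$. By Eqs.~\eqref{sigma} and \eqref{stat}, for $t>0$,
\begin{equation}\label{key}
\frac{\dd}{\dd t}\,\E\,p(\sigma\Lambda)=k\,(D\sigma^{k-2}-\mu\sigma^k)\,\E\,p(\Lambda)=D\,\E\,(\cL p)(\sigma\Lambda)-k\mu\,\E\,p(\sigma\Lambda)\;.
\end{equation}
This is the same equation as \eqref{dyn}.

\medskip
\noindent{\bf Proof of (i).} Let $\delta_p(t)=\E\,p(Y^a(t))-\E\,p(\sigma(t)\Lambda)$, which is zero when $p$ is constant. For $p\in H_k$ with $k\ge1$, we subtract Eq.~\eqref{key} from Eq.~\eqref{dyn} and integrate, using $\sigma(0)=0$:
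\begin{equation}\label{delta}
\delta_p(t)=e^{-k\mu t}\,p(a)+D\int_0^te^{-k\mu(t-s)}\,\delta_{\cL p}(s)\,\dd s\;.
\end{equation}
Here $p(0)=0$ and $\cL p\in H_{k-2}$. By induction on $k$, $\delta_p$ vanishes identically if $a=0$, and tends to zero uniformly on bounded time intervals as $a\to0$.

Under a symmetric law, a polynomial has the same mean as its symmetrization. Hence all the mixed moments of $Y^0(t)$ equal those of $\sigma(t)\Lambda$, and those of $Y^a(t)$ converge to them. A law with Gaussian tails, such as that of $\sigma(t)\Lambda$, is determined by its moments, and convergence to its moments implies weak convergence \cite[Theorems 29.4, 30.1 and 30.2]{Bill}. This proves (i).

\medskip
\noindent{\bf Proof of (ii).} We use the usual renewal argument, as in \cite{BMS}. At time $t$, the time elapsed since the last reset (or since the start, if there was none) has the law of $\min(\tau,t)$. So $X^a(t)$ has the law of $Y^a(\min(\tau,t))$, which equals $Y^a(\tau)$ outside an event of probability $e^{-rt}$. The law $P^a$ of $Y^a(\tau)$ is thus the total variation limit of the Markov process $X^a$, and is therefore stationary. Conditioning on $\tau$ and applying (i) identifies $P^0$, and dominated convergence gives $P^a\to P^0$. Finally, $\sigma\Lambda$ has density $\sigma^{-N}w(x/\sigma)/Z_N$, whose average over $\tau$ is Eq.~\eqref{ness}. \hfill$\square$

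\subsection{Density}

By Theorem 1, the NESS is the law of $\xi\sqrt B\,\Lambda$ with $B$ independent of $\Lambda$. Each observable is therefore a one-dimensional average over $B$, as in \cite{BMS}. For large $N$ we need two classical facts about the static ensemble, valid for each fixed $\beta>0$ and also used in \cite{BMS}.
\begin{itemize}
\item[(a)] The empirical measure of the $\Lambda_i/\sqrt N$ converges weakly, in probability, to the law of a variable $S$ with density $\pi^{-1}\sqrt{2-v^2}$ on $[-\sqrt2,\sqrt2]$ \cite[Sec.~2.6]{AGZ}.
\item[(b)] $\max_i\Lambda_i/\sqrt N\to\sqrt2$ in probability \cite[Theorem 1.1]{RRV}.
\end{itemize}
The factor $\sqrt B$ upgrades weak limits to limits of densities. Suppose that $V_N\to V$ in law, these variables being independent of $B$ and almost surely nonzero. The density $\varphi_v$ of $v\sqrt B$ depends continuously in $L^1$ on $v\ne0$. Coupling the variables so that $V_N\to V$ almost surely, we get $\E\|\varphi_{V_N}-\varphi_V\|_1\to0$ by bounded convergence. Thus the density of $\sqrt B\,V_N$ converges in $L^1$ to that of $\sqrt B\,V$.

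The average density is the density of $z_1=\sqrt B\,\Lambda_1/\sqrt N$. By (a), it converges to the density of $\sqrt B\,S$, namely
\[
f(z)=-\frac1\pi\int_{z^2/2}^\infty\frac{\sqrt{2b-z^2}}{b}\;T'(b)\,\dd b\;.
\]
For $\mu>0$ and $|z|<\sqrt2$, put $c=1-z^2/2$ and $b=1-cs$. Then
\[
f(z)=\frac{\sqrt2\,\alpha}{\pi}\,c^{\alpha+\frac12}\int_0^1\frac{s^{\alpha-1}(1-s)^{1/2}}{1-cs}\,\dd s\;,
\]
which is Eq.~\eqref{f} by Euler's integral \cite[15.6.1]{DLMF}.

\medskip
\noindent{\bf The case $\mu=0$.} For $z\ne0$, the substitution $b=z^2(1+s^2)/2$ gives
\[
f(z)=\frac{2|z|}\pi\int_0^\infty\Big(1-\frac1{1+s^2}\Big)e^{-z^2(1+s^2)/2}\,\dd s\;.
\]
The first term is $\sqrt{2/\pi}\,e^{-z^2/2}$, and the second is $-|z|\,{\rm erfc}(|z|/\sqrt2)$ by \cite[7.7.1]{DLMF}.

\subsection{EVS}

By (b) and the same smoothing argument, the density of $\max_iz_i$ converges in $L^1$ to that of $\sqrt{2B}$. Since ${\rm Prob.}[\sqrt{2B}>z]=T(z^2/2)$, this density is $-z\,T'(z^2/2)$. This is Eq.~\eqref{g} in both cases.

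\subsection{Gap statistics}

For $N=2$, the weight \eqref{w} factorizes in the variables $x_1+x_2$ and $x_1-x_2$. Hence $\sqrt\beta\,|\Lambda_1-\Lambda_2|$ has density $(u/2)^\beta e^{-u^2/4}/\Gamma(\nu)$ on $u>0$. Multiplying this variable by $\sqrt B$ gives
\[
h(u)=\frac{(u/2)^\beta}{\Gamma(\nu)}\;\E\big[B^{-\nu}e^{-u^2/(4B)}\big]\;.
\]
For $\mu>0$, the substitution $b=1/(1+s)$ turns the expectation into
\[
\alpha\,e^{-u^2/4}\int_0^\infty e^{-su^2/4}\,s^{\alpha-1}(1+s)^{\nu-\alpha-1}\,\dd s=\Gamma(\alpha+1)\,e^{-u^2/4}\,U(\alpha,\nu,u^2/4)\;,
\]
by \cite[13.4.4]{DLMF}. This is Eq.~\eqref{h}. The expression with two ${}_1F_1$ functions in \cite{BMS} is the same function, by \cite[13.2.39 and 13.2.42]{DLMF}. It must be read as a limit when $\beta$ is an odd integer.

\medskip
\noindent{\bf The case $\mu=0$.} The expectation is now $\int_0^\infty b^{-\nu}e^{-b-u^2/(4b)}\dd b=2(u/2)^{1-\nu}K_{\nu-1}(u)$, by \cite[10.32.10]{DLMF}. Since $\beta+1-\nu=\nu$, Eq.~\eqref{h} follows.

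\subsection{Full counting statistics}

Given $B=b$, the ratio $N_L/N$ is the fraction of the $\Lambda_i/\sqrt N$ that lie in $[-\ell/\sqrt b,\ell/\sqrt b]$. Since $G(v)={\rm Prob.}[|S|\le v]$, fact (a) shows that it converges in probability to $G(\ell/\sqrt b)$. Averaging over $B$ gives convergence in law, and the moments converge because $0\le N_L/N\le1$.

The limit equals $1$ exactly when $B\le\ell^2/2$, which gives the atom. For $0<\kappa<1$,
\[
{\rm Prob.}\big[G(\ell/\sqrt B)\le\kappa\big]=T(\ell^2/v_\star^2)\;.
\]
Differentiating in $\kappa$, with $G'(v)=\frac2\pi\sqrt{2-v^2}$, gives Eq.~\eqref{q} for both $\mu>0$ and $\mu=0$.

\section{Conclusion}\label{sec:conclusion}

We have derived the NESS of the $\beta$-RDBM for all $\beta>0$ and $\mu\ge0$ from one observation. By the static identity \eqref{stat}, the moment equations of every degree reduce, on dilations of $\Lambda$, to the single equation $\sigma\dot\sigma=D-\mu\sigma^2$. The recursion \eqref{delta} then identifies the law and controls the limit $a\to0$ at the same time.

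Relaxation to equilibrium, which the change of space and time takes as an input, is here a by-product. For $\mu>0$ and any fixed $a$, the same induction in Eq.~\eqref{delta} gives $\delta_p(t)\to0$ as $t\to\infty$, so that $Y^a(t)$ converges in law to $\sqrt{D/\mu}\,\Lambda$. It would be interesting to know whether symmetric moments remain useful when only some of the particles are reset at each event.

\appendix
\section{Two integrability checks}\label{app}

\noindent{\bf Equation \eqref{dyn}.} Write $A=D\cL-\mu\,x\cdot\nabla$. The inverse gaps are integrable in time, so collision times have zero Lebesgue measure. For any symmetric polynomial $p$, It\^o's formula therefore reads
\[
\dd p(Y)=(Ap)(Y)\,\dd t+\sqrt{2D/\beta}\;\nabla p(Y)\cdot\dd W\;.
\]
Take first $Q=(1+|x|^2)^n$. Then $AQ$ is a polynomial of degree at most $2n$, so $AQ\le CQ$ for some constant $C$. Hence $e^{-Ct}Q(Y(t))$ is a nonnegative local supermartingale, and Fatou's lemma gives $\E\,Q(Y(t))\le e^{Ct}Q(a)$. All moments of $Y$ are thus locally bounded in time, and the stochastic integral above is a true martingale for every $p$. Taking expectations gives the integral form of Eq.~\eqref{dyn}. This form shows that all symmetric moments are continuous in $t$, so it can be differentiated.

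\medskip
\noindent{\bf Equation \eqref{stat}.} The function $\partial_i(w\,\partial_ip)$ is bounded in absolute value by a constant times
\[
e^{-\beta|x|^2/4}\Big(1+\sum_{j\ne i}|x_i-x_j|^{\beta-1}\Big)\;,
\]
which is integrable on $\R^N$ because $\beta>0$. Fix distinct values of the coordinates $x_j$, $j\ne i$. Then $x_i\mapsto w\,\partial_ip$ is locally absolutely continuous, as $|u|^\beta$ is, and it vanishes at $\pm\infty$. Its derivative thus has integral zero. Fubini's theorem and a sum over $i$ give $\int_{\R^N}\nabla\cdot(w\nabla p)\,\dd x=0$.

\begin{thebibliography}{99}

\bibitem{Dyson} F. J. Dyson, {\it A Brownian-motion model for the eigenvalues of a random matrix}, J. Math. Phys. {\bf 3}, 1191 (1962).

\bibitem{EM} M. R. Evans and S. N. Majumdar, {\it Diffusion with stochastic resetting}, Phys. Rev. Lett. {\bf 106}, 160601 (2011).

\bibitem{BLMS} M. Biroli, H. Larralde, S. N. Majumdar and G. Schehr, {\it Extreme statistics and spacing distribution in a Brownian gas correlated by resetting}, Phys. Rev. Lett. {\bf 130}, 207101 (2023).

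\bibitem{BMS} M. Biroli, S. N. Majumdar and G. Schehr, {\it Resetting Dyson Brownian motion}, arXiv:2503.14733 (2025).

\bibitem{AMP} G. Akemann, S. N. Majumdar and P. P\"a\ss ler, {\it A tridiagonal matrix-valued process with stochastic resetting for arbitrary Dyson index $\beta>0$}, arXiv:2605.26945 (2026).

\bibitem{BF} T. H. Baker and P. J. Forrester, {\it The Calogero-Sutherland model and generalized classical polynomials}, Commun. Math. Phys. {\bf 188}, 175 (1997).

\bibitem{Rosler} M. R\"osler, {\it Generalized Hermite polynomials and the heat equation for Dunkl operators}, Commun. Math. Phys. {\bf 192}, 519 (1998).

\bibitem{RV} M. R\"osler and M. Voit, {\it Markov processes related with Dunkl operators}, Adv. Appl. Math. {\bf 21}, 575 (1998).

\bibitem{VW} M. Voit and J. H. C. Woerner, {\it Functional central limit theorems for multivariate Bessel processes in the freezing regime}, arXiv:1901.08390 (2019).

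\bibitem{Lupu} T. Lupu, {\it Isomorphisms of $\beta$-Dyson's Brownian motion with Brownian local time}, arXiv:2009.03026 (2020).

\bibitem{RS} K. Ramanan and M. Shkolnikov, {\it Intertwinings of $\beta$-Dyson Brownian motions of different dimensions}, arXiv:1608.01597 (2016).

\bibitem{CKT} C. Cuchiero, M. Keller-Ressel and J. Teichmann, {\it Polynomial processes and their applications to mathematical finance}, Finance Stoch. {\bf 16}, 711 (2012).

\bibitem{AKP} J. Assefa, M. Keller-Ressel and Z. Palmowski, {\it Moments of polynomial processes under affine resetting}, arXiv:2610.01363 (2026).

\bibitem{CL} E. C\'epa and D. L\'epingle, {\it Diffusing particles with electrostatic repulsion}, Probab. Theory Relat. Fields {\bf 107}, 429 (1997).

\bibitem{Bill} P. Billingsley, {\it Probability and Measure}, 3rd ed. (Wiley, New York, 1995).

\bibitem{AGZ} G. W. Anderson, A. Guionnet and O. Zeitouni, {\it An Introduction to Random Matrices} (Cambridge University Press, 2010).

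\bibitem{RRV} J. A. Ram\'{\i}rez, B. Rider and B. Vir\'ag, {\it Beta ensembles, stochastic Airy spectrum, and a diffusion}, J. Amer. Math. Soc. {\bf 24}, 919 (2011).

\bibitem{DLMF} F. W. J. Olver, D. W. Lozier, R. F. Boisvert and C. W. Clark (eds.), {\it NIST Handbook of Mathematical Functions} (Cambridge University Press, 2010).

\end{thebibliography}

\end{document}
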